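# Generic finiteness of the condition number at local minimizers of the tensor rank approximation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that, for all real tensors outside a hypersurface, every local minimizer of the rank-$r$ approximation problem has a finite geometric condition number, provided that $r$ satisfies an explicit bound. For $m\times m\times m\times m$ tensors the bound is $r\le (m-1)^2$. The injectivity assumption in the convergence analysis of Riemannian Gauss–Newton methods then holds at all local minimizers, whatever the size of the residual. When $r$ is at most the largest dimension of the tensor, we determine exactly the formats and ranks for which this is true.

## 1. Introduction

Fitting a low-rank tensor to data is a nonlinear least squares problem on a manifold. Let $d\ge3$, $m_1,\dots,m_d\ge2$ and $N=m_1\cdots m_d$. Let $\mathcal S\subset\mathbb R^N$ be the manifold of $m_1\times\cdots\times m_d$ tensors of rank 1, and put
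$$\mathcal M:=\mathcal S^{\times r},\qquad \Phi:\mathcal M\to\mathbb R^N,\quad x=(x_1,\dots,x_r)\mapsto x_1+\dots+x_r .$$
Given an input $y\in\mathbb R^N$, one minimizes
$$f_y(x):=\tfrac12\|\Phi(x)-y\|^2,\qquad x\in\mathcal M .$$
The *geometric condition number* $\kappa(x)$ is the reciprocal of the $(\dim\mathcal M)$th largest singular value of the derivative $\mathrm d_x\Phi$. It is finite exactly when $\mathrm d_x\Phi$ is injective.

Breiding and Vannieuwenhoven [3] estimated the rate and radius of convergence of the Riemannian Gauss–Newton (RGN) method [1] at a local minimizer $x_\star$ in terms of $\kappa(x_\star)$. They assume $\kappa(x_\star)<\infty$, as does their trust region method [4]. In support of this, they show that the global minimizers satisfy the assumption for a set of inputs of positive measure, consisting of tensors close to $\Phi(\mathcal M)$ [3, Proposition 2].

Does the assumption hold for *almost all* inputs, and at *all* local minimizers? It is not enough that $\kappa$ be finite almost everywhere on $\mathcal M$, because real minimizers can stick to folds and cusps. For example, $(t^2-y)^2$ is minimized at the singular point of $t\mapsto t^2$ for every $y<0$.

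Theorem 1 gives a positive answer for ranks up to nearly the smaller dimension of a flattening. Theorem 3 settles the question completely for $r\le\max_k m_k$. In particular, the answer can be negative even when $\kappa$ is finite almost everywhere.

## 2. Tight manifolds and moving subspaces

A property holds for *generic* $y$ if it holds outside a proper algebraic subset of $\mathbb R^N$. The exceptional sets in Theorem 1 are semialgebraic by the Tarski–Seidenberg theorem, so it suffices to show that they have measure zero.

**Definition 1 (Tight manifold).** A submanifold $\mathcal W\subset\mathcal M$ is *tight* if $\mathrm d_x\Phi(\mathrm T_x\mathcal W)=\mathrm d_x\Phi(\mathrm T_x\mathcal M)$ for all $x\in\mathcal W$.

The next lemma adapts the usual dimension count for critical points, as in [8, Theorem 3.6], to local minimizers.

**Lemma 1.** *Let $\mathcal W\subset\mathcal M$ be a submanifold on which $\mathrm d_x\Phi$ has constant rank $n$ and its restriction to $\mathrm T_x\mathcal W$ has constant rank $n'$. If $\mathcal W$ is not tight, then the set of $y$ for which a local minimizer of $f_y$ lies in $\mathcal W$ has measure zero.*

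*Proof.* We have $n'<n$. By the constant rank theorem, countably many charts $A\times F$ cover $\mathcal W$, where $A\subset\mathbb R^{n'}$ is open and $\Phi$ does not depend on the coordinates in $F$. A point that is close to a local minimizer and has the same objective value is again a local minimizer. Hence, if $f_y$ has a local minimizer in $\mathcal W$, it has one in a slice $A\times\{q\}$ with $q$ rational. Then $y$ lies in the image of
$$\{(x,\eta)\mid x\in A\times\{q\},\ \eta\perp\operatorname{im}\mathrm d_x\Phi\}$$
under $(x,\eta)\mapsto\Phi(x)+\eta$. These are countably many manifolds of dimension $n'+N-n<N$. ∎

For a nonempty set of modes $P\subset\{1,\dots,d\}$, let $E=\bigotimes_{k\in P}\mathbb R^{m_k}$, and let $\mathcal Y\subset E$ be the manifold of rank-1 tensors. Its dimension is $e+1$, where $e=\sum_{k\in P}(m_k-1)$. Its codimension is
$$c(P):=\prod_{k\in P}m_k-\sum_{k\in P}(m_k-1)-1 .$$
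Up to scale and a change of bases, $\mathcal Y$ is locally parametrized by $\sigma(\zeta)=\bigotimes_{k\in P}(1,\zeta^k)$, where $\zeta=(\zeta^k)_{k\in P}\in\mathbb R^e$. The map $h\mapsto h\circ\sigma$ identifies $E^*$ with the space $\mathcal A$ of polynomials of degree at most one in each block $\zeta^k$. This space is graded by total degree, and it is closed under translation and differentiation. Since no variable occurs squared,
$$\mathcal A\ \text{ contains no nonzero polynomial }\ \pm\ell^s\ \text{ with $\ell$ linear and } s\ge2. \tag{1}$$

Suppose that $h\in E^*$ vanishes on $\mathrm T_u\mathcal Y$. The second fundamental form then gives a symmetric bilinear form $B_h$ on $\mathrm T_u\mathcal Y$, characterized by
$$h(\partial t)=B_h(\partial u,t). \tag{2}$$
Here $u\in\mathcal Y$ and $t\in\mathrm T_u\mathcal Y$ vary smoothly, and $\partial$ is a directional derivative. The kernel of $B_h$ contains $u$. The induced form on $\mathrm T_u\mathcal Y/\mathbb Ru\simeq\mathbb R^e$ is a nonzero multiple of the Hessian of $h\circ\sigma$. By (1), *$B_h$ never has rank one.*

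Finally, let $C(x)\subset E$ be a smooth family of subspaces parametrized by a manifold $\mathcal W$. Each $\partial\in\mathrm T_x\mathcal W$ defines a linear map $\partial C:C\to E/C$ by $(\partial C)(s)=\partial s \bmod C$, for smooth sections $s$ of $C$. We write $C^\perp\subset E^*$ for the annihilator of $C$.

## 3. Main result: Finite condition numbers at all local minimizers

Put $c^+(Q):=m_k$ if $Q=\{k\}$, and $c^+(Q):=c(Q)+1$ if $|Q|\ge2$.

**Theorem 1.** *Assume that $\{1,\dots,d\}$ has a partition into nonempty sets $P$ and $Q$ with*
$$r\le\min\{c(P),\,c^+(Q)\}. \tag{3}$$
*Let $\mathcal E\subset\mathcal M$ be any semialgebraic set with empty interior. Then the following holds for generic $y\in\mathbb R^N$.*

1. *(Finite condition number): Every local minimizer $x_\star$ of $f_y$ satisfies $\kappa(x_\star)<\infty$.*
2. *(Nondegeneracy): There are finitely many local minimizers. Each has a positive definite Riemannian Hessian, and none lies in $\mathcal E$.*
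3. *(Linear convergence): For every smooth retraction $R$ and every sufficiently small $\theta>0$, the damped RGN iteration*
$$x\mapsto R_x\bigl(-\theta\,(\mathrm d_x\Phi)^\dagger(\Phi(x)-y)\bigr)$$
*converges at least linearly to each local minimizer from a neighborhood of it.*

For $d=3$, condition (3) holds if $r\le\min\{m_1,(m_2-1)(m_3-1)\}$. For $m\times\cdots\times m$ tensors of order $d\ge4$, it holds if
$$r\le m^p-p(m-1)-1,\qquad p=\lfloor d/2\rfloor .$$

**Remark 1.** Qi, Michałek and Lim [10, Theorem 4.2] proved that, over $\mathbb C$, the best approximation of a generic input avoids any prescribed proper subvariety. They point out that this principle fails over $\mathbb R$, and their result concerns global minimizers.

The closest real result that we know is due to Hu and Ye [8, Proposition 4.3]. For $r=2$, $d=3$ and $m_k\ge4$, they show that a generic input has no critical point whose two terms share exactly one factor. Their results for larger ranks impose orthogonality constraints. Positive definiteness of the Hessian modulo scaling is also the assumption in Uschmajew's local analysis of alternating least squares [13].

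In the terminology of Grill, Kohn and Marchetti [7], Theorem 1 says that no lower-dimensional semialgebraic subset of $\mathcal M$ is locally exposed. The analogue for symmetric decompositions already fails at $r=2$ [7, Lemma 3.9].

**Remark 2.** Local minimizers cannot be replaced by critical points. For $y\ne0$ and $r\ge2$, splitting a best rank-1 approximation into $r$ equal parts gives a critical point with $\kappa=\infty$. The theorem also does not assert that minimizers exist; see [6].

**Remark 3.** The trisecant lemma [5, Proposition 2.6] states that the span of at most $c$ general points of an irreducible nondegenerate complex projective variety of codimension $c$ contains no further point of the variety. Under (3), applying it to $\mathcal Y$ shows that a general $x\in\mathcal M$ is, up to order, the only decomposition of $\Phi(x)$ with $r$ terms. By the second assertion, every local minimizer for a generic input has this uniqueness property.

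The proof rests on the fact that invariant tight manifolds cannot be degenerate unless they have proportional terms. We begin with a lemma on polynomials.

**Lemma 2.** *Let $\mathcal I=\bigoplus_{s\ge1}\mathcal I_s$ be a graded subspace of $\mathcal A$ with $\dim\mathcal I>e$. Let $D_1,\dots,D_e$ be the directional derivatives along some basis of $\mathbb R^e$. Assume that each induced map $D_a:\mathcal I\to\mathcal A/\mathcal I$ has rank at most one. Then some nonzero $g\in\mathcal I_2$ has all its first derivatives in $\mathcal I_1$.*

*Proof.* The subspace
$$\mathcal J=\{g\in\mathcal I\mid D_ag\in\mathcal I\text{ for all }a\}$$
is graded and has codimension at most $e$ in $\mathcal I$. Choose a nonzero homogeneous $g\in\mathcal J$ of least degree $s+1$. As $\mathcal I$ contains no nonzero constant, $s\ge1$. Suppose that $s\ge2$.

Let $A=\{a\mid D_a\mathcal I_s\not\subset\mathcal I\}$. The rank assumption gives $D_a\mathcal I_{s-1}\subset\mathcal I$ for $a\in A$. For $b\notin A$ and any $a$, we have $D_aD_bg=D_b(D_ag)\in\mathcal I$. Thus $D_bg\in\mathcal J$, and minimality gives $D_bg=0$.

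Let $\mathcal F$ be the span of the second derivatives of $g$, and let $q\in\mathcal F\cap\mathcal I$. Then $D_bq=0$ for $b\notin A$. Also $D_aq\in\mathcal I$ for $a\in A$, because $q\in\mathcal I_{s-1}$. So $q\in\mathcal J$, and hence $q=0$.

It follows that $\mathcal F$ injects into $\mathcal A/\mathcal I$. For fixed $a$, the polynomials $D_aD_bg$ with $1\le b\le e$ lie in $\mathcal F\cap D_a\mathcal I$, so they span at most a line. Therefore $D_ag$ is a multiple of the $s$th power of a linear form, and it vanishes by (1). This holds for all $a$, which contradicts $g\neq0$. ∎

**Lemma 3.** *Let $C(x)\subset E$, $x\in\mathcal W$, be a smooth family of subspaces with $\dim C\le c(P)$. Assume that every $\mathrm T_x\mathcal W$ is spanned by vectors $\partial$ with $\operatorname{rank}\partial C\le1$. Let $u(x)\in C(x)\cap\mathcal Y$ be a smooth section that induces a submersion $\mathcal W\to\mathbb P\mathcal Y$.*

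*Then, at each point of a dense open subset of $\mathcal W$, there is an $h\in E^*$ vanishing on $C+\mathrm T_u\mathcal Y$ such that*
$$B_h\ne0\qquad\text{and}\qquad C\cap\mathrm T_u\mathcal Y\subset\ker B_h .$$
*In particular, $\mathrm T_u\mathcal Y\not\subset C$ at these points.*

*Proof.* Locally, $u(x)$ is a multiple of $\sigma(\zeta(x))$, where $\zeta:\mathcal W\to\mathbb R^e$ is a submersion. Let $\mathfrak m^s\subset\mathcal A$ consist of the polynomials that vanish to order at least $s$ at $\zeta(x)$. The dimensions of the spaces $C^\perp\cap\mathfrak m^s$ are locally constant on a dense open set. Fix a point of this set, and translate so that $\zeta=0$ there.

Let $\mathcal I_s$ be the space of degree-$s$ parts of the elements of $C^\perp\cap\mathfrak m^s$, and let $\mathcal I=\bigoplus_s\mathcal I_s$. Then $\dim\mathcal I=\dim C^\perp>e$. Moreover, $\mathcal I_0=0$ because $u\in C$.

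Take $\partial$ with $\operatorname{rank}\partial C\le1$, and let $D$ be the derivative on $\mathcal A$ in the direction $\partial\zeta$. Sections $h$ of $C^\perp$ satisfy $(\partial h)|_C=-h\circ\partial C$. Hence $\partial h\equiv\lambda(h)\xi \pmod{C^\perp}$ for a fixed linear functional $\lambda$ on $C^\perp$ and a fixed $\xi\in\mathcal A$.

Every $h\in C^\perp\cap\mathfrak m^{s+1}$ extends to a smooth section of $C^\perp\cap\mathfrak m^{s+1}$. The translate $h(\,\cdot+\zeta(x))$ of this section has no terms of degree at most $s$. Differentiating it gives
$$Dh+\lambda(h)\xi\in C^\perp+\mathfrak m^{s+1}. \tag{4}$$
Note that $Dh\in\mathfrak m^s$. If $\lambda(h)=0$, or if $\xi\in C^\perp+\mathfrak m^{s+1}$, then (4) puts the degree-$s$ part of $Dh$ in $\mathcal I_s$. If $\lambda(h)\ne0$, then (4) gives $\xi\in C^\perp+\mathfrak m^s$. Thus $D:\mathcal I_{s+1}\to\mathcal A/\mathcal I$ has rank at most one, and it is zero unless
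$$\xi\in(C^\perp+\mathfrak m^s)\setminus(C^\perp+\mathfrak m^{s+1}).$$
This happens for at most one $s$, so $D:\mathcal I\to\mathcal A/\mathcal I$ has rank at most one.

The directions $\partial\zeta$ so obtained span $\mathbb R^e$. By Lemma 2, there is an $h\in C^\perp\cap\mathfrak m^2$ whose quadratic part is nonzero and has all its first derivatives in $\mathcal I_1$. The linear forms in $\mathcal I_1$ vanish on $(C\cap\mathrm T_u\mathcal Y)/\mathbb Ru$, so $h$ has the required properties. ∎

The group $G=\mathrm{GL}_{m_1}(\mathbb R)\times\cdots\times\mathrm{GL}_{m_d}(\mathbb R)$ acts on $\mathcal M$ and $\mathbb R^N$, and $\Phi$ is equivariant.

**Proposition 2.** *Assume (3). Let $\mathcal W\subset\mathcal M$ be a nonempty $G$-invariant tight submanifold, no point of which has two proportional terms. Then $\kappa$ is finite at some point of $\mathcal W$.*

*Proof.* Let $\mathcal Y\subset E$ and $\mathcal Y'\subset E'$ belong to $P$ and $Q$, respectively. Locally write $x_i=u_i\otimes w_i$, with smooth $u_i\in\mathcal Y$ and $w_i\in\mathcal Y'$. Put $T_i=\mathrm T_{u_i}\mathcal Y$ and $T_i'=\mathrm T_{w_i}\mathcal Y'$. Then
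$$\operatorname{im}\mathrm d_x\Phi=\sum_{i=1}^r\bigl(T_i\otimes w_i+u_i\otimes T_i'\bigr). \tag{5}$$
By invariance, each $u_i$ induces a submersion to $\mathbb P\mathcal Y$, and each $w_i$ induces one to $\mathbb P\mathcal Y'$. This is the only consequence of invariance that we use, so we may shrink $\mathcal W$ to nonempty open subsets. We do so whenever necessary to give the families of subspaces below, and their sums and intersections, constant dimension.

Regard $z=\Phi(x)\in E\otimes E'$ as a matrix of rank $\rho\le r$, with column space $C\subset E$ and row space $C'\subset E'$. We have
$$(\partial C)(z\xi)=(\partial z)\xi \bmod C,\qquad \xi\in(E')^* . \tag{6}$$
By tightness, $\mathrm T_x\mathcal W$ is spanned by vectors $\partial$ for which $\partial z$ lies in a single space $T_i\otimes w_i$ or $u_i\otimes T_i'$. For these vectors, $\partial z$, $\partial C$ and $\partial C'$ have rank at most one.

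*Step 1: All $u_i$ lie in $C$, and all $w_i$ lie in $C'$.* As $z$ has constant rank, every $\partial z$ lies in $C\otimes E'+E\otimes C'$. By tightness, so does the whole space (5).

If $w_i\notin C'$ at some point, this persists on an open set, and $T_i\subset C$ there. This contradicts Lemma 3.

If $u_i\notin C$ at some point, then likewise $T_i'\subset C'$ on an open set. In this case $C\subsetneq\langle u_1,\dots,u_r\rangle$, so $\dim C'=\rho\le r-1$. For $|Q|\ge2$ this contradicts Lemma 3 applied to $C'$. For $Q=\{k\}$ it contradicts $\dim T_i'=m_k\ge r$.

*Step 2: The points of a basis of $C$ move independently modulo $C$.* The matrix $z=\sum_i u_i\otimes w_i$ is nondegenerate in $C\otimes C'$. By the Cauchy–Binet formula, we can renumber so that $u_1,\dots,u_\rho$ is a basis of $C$ and $w_1,\dots,w_\rho$ is a basis of $C'$. Let $\mu_1,\dots,\mu_\rho\in C^*$ be dual to $u_1,\dots,u_\rho$, and put
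$$K_i=C\cap T_i,\qquad L_i=C+T_i,\qquad\tau_i=L_i/C .$$
The formula $w^*(z\xi)=\xi(w)$ defines an isomorphism $w\mapsto w^*$ from $C'$ to $C^*$. Tightness, (5) and (6) give
$$\mathcal T:=\{\partial C\mid\partial\in\mathrm T_x\mathcal W\}=\sum_{i=1}^r w_i^*\otimes\tau_i . \tag{7}$$
In particular, $\dim\mathcal T\ge\sum_{j\le\rho}\dim\tau_j$. On the other hand, $\partial u_i\in T_i$, so
$$\phi(u_i)\in\tau_i\qquad\text{for all }\phi\in\mathcal T\text{ and }1\le i\le r. \tag{8}$$
Evaluation at $u_1,\dots,u_\rho$ is thus an injection $\mathcal T\to\bigoplus_{j\le\rho}\tau_j$. By the dimension bound it is a bijection.

For $j\le\rho$, define
$$\Delta_j=\{\partial\in\mathrm T_x\mathcal W\mid\partial u_l\in K_l\text{ for all }l\le\rho,\ l\ne j\}.$$
We have shown that
$$\mathrm T_x\mathcal W=\sum_{j\le\rho}\Delta_j,\qquad T_j=K_j+\{\partial u_j\mid\partial\in\Delta_j\}. \tag{9}$$

*Step 3: We have $K_j=\mathbb Ru_j$ for $j\le\rho$, and $\tau_1,\dots,\tau_\rho$ are distinct.* All indices in this step are at most $\rho$. If $h$ vanishes on $L_i$, write $B_h^i$ for the form $B_h$ at $u_i$. Differentiate a section of $K_i$, once as a section of $T_i$ and once as a section of $C$. By (2), this gives
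$$B^i_h(\partial u_i,k)=\mu_j(k)\,h(\partial u_j)\qquad\text{for }k\in K_i,\ \partial\in\Delta_j . \tag{10}$$
The right-hand side is zero when $j=i$.

By Lemma 3, we may work at a point where, for every $i$, there is an $h_i$ vanishing on $L_i$ with $B^i_{h_i}\ne0$ and $K_i\subset\ker B^i_{h_i}$. We prove three statements for $i\ne j$.

(a) *If $h$ vanishes on $L_i+L_j$, then $h(\partial s)=0$ for every section $s$ of $L_j$ and every $\partial\in\Delta_i$.*

For a section $s$ of $C$, we have $h(\partial s)=\mu_i(s)h(\partial u_i)=0$. For a section $s$ of $T_j$, we have $h(\partial s)=B^j_h(\partial u_j,s)$. Use (9) to write $s=k+\partial'u_j$ at the given point, with $k\in K_j$ and $\partial'\in\Delta_j$. Since $\partial u_j\in K_j$, symmetry and (10) give
$$B_h^j(\partial u_j,s)=\mu_i(k)\,h(\partial u_i)+\mu_j(\partial u_j)\,h(\partial'u_j)=0 .$$
Every section of $L_j$ is locally a sum of sections of these two kinds.

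(b) *If $h_i$ vanishes on $T_j$, then $\dim(L_i+L_j)\ge\dim L_j+2$.*

Let $t$ be a section of $T_i\cap L_j$. By (a), we have $B^i_{h_i}(\partial u_i,t)=h_i(\partial t)=0$ for all $\partial\in\Delta_i$. Also $B^i_{h_i}(K_i,t)=0$. By (9), $T_i\cap L_j$ lies in the kernel of $B^i_{h_i}$. This form is nonzero, so its rank is at least two. Hence $T_i\cap L_j$ has codimension at least two in $T_i$.

(c) *If $\mu_j|_{K_i}\ne0$, then $h_i$ vanishes on $T_j$ and $\dim(L_i+L_j)\le\dim L_i+1$.*

The first claim follows from (9) and (10) with $h=h_i$. For the second, recall that $u_i$ induces a submersion and that $\mu_j(u_i)=0$. So there is a $\partial'$ with $\partial'u_i\in K_i$ and $\mu_j(\partial'u_i)\ne0$. Write $\partial'=\sum_l\partial_l$ with $\partial_l\in\Delta_l$. Then $\partial_lu_i\in K_i$ for $l\ne i$, and hence also for $l=i$. Choose $l$ with $\mu_j(\partial_lu_i)\ne0$. For every $\partial\in\Delta_j$ and every $h$ vanishing on $L_i$, symmetry and (10) give
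$$\mu_j(\partial_lu_i)\,h(\partial u_j)=B_h^i(\partial u_i,\partial_lu_i)=\mu_l(\partial u_i)\,h(\partial_lu_l).$$
By (9), it follows that $T_j\subset L_i+\mathbb R\,\partial_lu_l$. This proves (c).

Now choose $i$ with $\dim K_i$ maximal, so that $\dim L_i$ is minimal. If $K_i\ne\mathbb Ru_i$, then $\mu_j|_{K_i}\ne0$ for some $j\ne i$. Statements (b) and (c) then give
$$\dim L_j+2\le\dim(L_i+L_j)\le\dim L_i+1,$$
contradicting the choice of $i$. Thus $K_j=\mathbb Ru_j$ and $\dim\tau_j=e$ for all $j\le\rho$. Statement (b) also excludes $L_i=L_j$ for $i\ne j$.

*Step 4: We have $\rho=r$.* Suppose that $i>\rho$. If $\mu_j(u_i)\ne0$, applying (8) to the vectors in $\Delta_j$ gives $\tau_j\subset\tau_i$. Equality holds because $\dim\tau_i\le e$. By Step 3 there is only one such $j$, so $u_i$ is proportional to $u_j$.

Let $l\le\rho$ with $l\ne j$. Equations (7) and (8) give $w_i^*(u_l)\tau_j\subset\tau_l$ and $w_j^*(u_l)\tau_j\subset\tau_l$. By Step 3, both coefficients vanish. So $w_i^*$ and $w_j^*$ are multiples of $\mu_j$. Then $x_i$ and $x_j$ are proportional, contrary to the assumption.

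*Step 5: The derivative is injective.* Suppose that $\sum_i(t_i\otimes w_i+u_i\otimes t_i')=0$, with $t_i\in T_i$ and $t_i'\in T_i'$. The $w_i$ are independent, so reducing modulo $C\otimes E'$ gives $t_i\in K_i=\mathbb Ru_i$. The $i$th summand therefore lies in $u_i\otimes E'$. Since the $u_i$ are independent, every summand is zero. ∎

*Proof of Theorem 1.* Let $\mathcal K\subset\mathcal M$ consist of the points that have $\kappa=\infty$ and no two proportional terms. This set is $G$-invariant and locally closed in the Zariski topology. Since $G$ is Zariski irreducible, it preserves each irreducible component of $\mathcal K$.

In such a component, take the nonsingular points at which both the rank of $\mathrm d_x\Phi$ and the rank of its restriction to the tangent space of the component are maximal. They form a nonempty $G$-invariant Zariski open subset, which is a submanifold. Repeating this on the complement, we cover $\mathcal K$ by finitely many $G$-invariant submanifolds on which both ranks are constant. None of them is tight, by Proposition 2. By Lemma 1, a generic $y$ has no local minimizer in $\mathcal K$. By (3), a generic $y$ also has rank at least $r$ as a matrix in $E\otimes E'$.

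Suppose that such a $y$ has a local minimizer $x$ with $\kappa(x)=\infty$. Choose one with the least number of proportional pairs of terms. As $x\notin\mathcal K$, we may write
$$x_1=\alpha_1\,a\otimes b,\qquad x_2=\alpha_2\,a\otimes b,$$
where $a\in\mathbb R^{m_1}$ and $b$ is the product of the other factors. All nearby points of the same fiber of $\Phi$ are local minimizers.

If $\alpha_1+\alpha_2=0$, we can replace $(x_1,x_2)$ by $(s,-s)$ for any $s\in\mathcal S$ near $x_1$. The residual is orthogonal to all these $s$, which span $\mathbb R^N$. So $y=\Phi(x)$ has matrix rank at most $r-2$, a contradiction.

Otherwise, take $a'\notin\mathbb Ra$ and a small $\epsilon\ne0$, and replace $(x_1,x_2)$ by
$$\bigl((\alpha_1a+\epsilon a')\otimes b,\ (\alpha_2a-\epsilon a')\otimes b\bigr).$$
The new local minimizer has fewer proportional pairs. It still has $\kappa=\infty$, because both new tangent spaces contain $\mathbb R^{m_1}\otimes b$. This contradiction proves the first assertion.

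For the second, note that $\Phi$ is an immersion on the open set where $\kappa<\infty$. Consider its normal bundle
$$\mathcal N=\{(x,y)\mid\kappa(x)<\infty,\ y-\Phi(x)\perp\operatorname{im}\mathrm d_x\Phi\},$$
which has dimension $N$. The projection $(x,y)\mapsto y$ is singular exactly where the Hessian of $f_y$ at $x$ is singular [9, Section 6]. By Sard's theorem, the local minimizers for generic $y$ are therefore nondegenerate. They form a discrete semialgebraic set, which is finite. The part of $\mathcal N$ over $\mathcal E$ has dimension less than $N$, so a generic $y$ is not in its image.

Finally, let $J=\mathrm d_{x_\star}\Phi$. The derivative of the damped iteration at its fixed point $x_\star$ is
$$I-\theta\,(J^*J)^{-1}\nabla^2_{x_\star}f_y .$$
Both $J^*J$ and the Hessian are positive definite. Hence this derivative has spectral radius less than one for all small $\theta>0$, which proves the third assertion. ∎

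## 4. Sharpness of the bound

In this section $P=\{2,\dots,d\}$, $Q=\{1\}$ and $c=c(P)$, unless stated otherwise.

**Theorem 3.** *Let $r\le m_1$.*

1. *If $r\le c$, or if $d=3$ and $(m_2,m_3)$ is $(r,2)$ or $(2,r)$, then the conclusions of Theorem 1 hold.*
2. *In all other cases, there is a nonempty open set of inputs $y$ for which $f_y$ has a local minimizer with $\kappa=\infty$.*
3. *If $r=5$ and $(m_2,\dots,m_d)$ is $(3,3)$ or $(2,2,2)$, then there is a nonempty open set of inputs for which global minimizers exist and all of them have $\kappa=\infty$.*

**Remark 4.** The same threshold occurs for generic identifiability in unbalanced formats [2]. For $5\times3\times3$ tensors, the six intersection points used below underlie the work of ten Berge on partial uniqueness [12] and of Stegeman on the boundary of the rank-5 set [11].

The main case is $r=c+1$, so that $\dim E=r+e$. Let $u_1,\dots,u_r\in\mathcal Y$ be independent, with span $C$. We call them *simply tangent* if $C+T_j=E$ for $j\ge2$ and there is a smooth curve $u(\epsilon)$ in $\mathcal Y$ with
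$$u(0)=u_1,\qquad 0\ne u'(0)\in\langle u_2,\dots,u_r\rangle,\qquad E=(C+T_1)\oplus\mathbb R\,u''(0). \tag{11}$$

The complex Segre varieties of formats $3\times3$ and $2\times2\times2$ both have codimension 4 and degree 6. Suppose that the span of five independent real points meets such a variety only in those points, and that $\dim(C\cap T_1)\ge2$. By Bézout's theorem, the multiplicities are $2,1,1,1,1$. Multiplicity one means that $C+T_j=E$. Multiplicity two means that $C+T_1$ is a hyperplane $\ker h$ and that $B_h$ is nonzero on $C\cap T_1$. So the five points are simply tangent. The next two examples are of this kind.

### 4.1. Example 1: The format $3\times3$

Let $\mathbf 1=(1,1,1)^T$, $a=(1,2,3)^T$ and $b=(2,3,4)^T$. Take $u_1=\mathbf 1\mathbf 1^T$, $u_2=ab^T$, and the three diagonal matrix units. A matrix $X$ in their span has off-diagonal entries $X_{ij}=\alpha+\beta a_ib_j$, and
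$$X_{12}X_{23}X_{31}-X_{21}X_{32}X_{13}=2\alpha\beta^2 .$$
If $X$ has rank 1, this forces $\alpha\beta=0$. A rank-1 matrix whose off-diagonal entries are all nonzero is determined by them. Hence $X$ is a multiple of one of the five points, also over $\mathbb C$.

The matrix $(0,4,6)^T\mathbf 1^T+\mathbf 1\,(0,3,4)$ lies in $T_1$ and agrees with $u_2$ off the diagonal. Thus $\dim(C\cap T_1)\ge2$.

### 4.2. Example 2: The format $2\times2\times2$

For a tensor $X$, put $p=(X_{100},X_{010},X_{001})$ and $q=(X_{011},X_{101},X_{110})$. Let $C$ be the five-dimensional space defined by
$$q_k=3p_k-(p_1+p_2+p_3),\qquad k=1,2,3.$$
It is spanned by the unit tensors $u_1=e_{000}$ and $u_2=e_{111}$, together with the three tensors obtained by permuting the factors of $(1,-3)\otimes(1,-3)\otimes(2,3)$.

A rank-1 tensor satisfies $p_1q_1=p_2q_2=p_3q_3$. On $C$, these equations become
$$(p_1-p_2)(2p_1+2p_2-p_3)=(p_1-p_3)(2p_1+2p_3-p_2)=0 .$$
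Hence $p$ is a multiple of $(1,1,1)$ or of a permutation of $(2,2,-1)$. If $p=0$, we obtain $u_1$ or $u_2$ up to scale. If $p=(1,1,1)$, then $q=0$, which violates $X_{000}X_{110}=X_{100}X_{010}$. In the other three cases, $p$ and $q$ have nonzero entries and determine the rank-1 tensor. So there are exactly five intersection points, also over $\mathbb C$.

Finally, $e_{100}+e_{010}+e_{001}\in C\cap T_1$, so $\dim(C\cap T_1)\ge2$.

### 4.3. The general case

**Lemma 4.** *If $d\ge4$, or if $d=3$ and $m_2,m_3\ge3$, then simply tangent points $u_1,\dots,u_{c+1}$ exist.*

*Proof.* Embed one of the two examples in a product $E_0\subset E$ of subspaces of the factors. Let $C_0=\langle u_1,\dots,u_5\rangle$, and let $u(\epsilon)$ be the curve from (11). We may assume that $E_0\ne E$.

For $j\le5$, the space $T_j\cap E_0$ is the tangent space in the small format. Therefore the spaces
$$C_0+T_1+\mathbb Ru''(0)\qquad\text{and}\qquad C_0+T_j\quad(2\le j\le5)$$
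all have dimension $e+5$.

Let $v=a\otimes b\in\mathcal Y$ be general, where $a$ is the factor in a mode in which $E_0$ is smaller than $E$. Reducing modulo the subspace in that mode shows that every element of $\mathrm T_v\mathcal Y\cap E_0$ has the form $a'\otimes b$. Since $C_0$ contains only five rank-1 tensors up to scale and $b$ is general, $\mathrm T_v\mathcal Y\cap C_0=0$. Thus $\dim(C_0+\mathrm T_v\mathcal Y)=e+6$.

Adding a general point of $\mathcal Y$ to a proper subspace of $E$ raises its dimension by one. With $r=c+1$, each of the conditions $\dim C=r$, $C+T_1+\mathbb Ru''(0)=E$, and $C+T_j=E$ for $2\le j\le r$ therefore holds on a nonempty Zariski open set of tuples $(u_6,\dots,u_r)$. So they hold simultaneously for a general tuple. The sum in (11) is direct because $\dim(C\cap T_1)\ge2$. ∎

*Proof of Theorem 3.* The case $r\le c$ is Theorem 1. We treat the remaining cases in turn.

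*The format $m_1\times r\times2$.* It suffices to extend Proposition 2, since the rest of the proof of Theorem 1 uses only $r\le\min\{\dim E,\dim E'\}$.

For both $P=\{2,3\}$ and $P=\{1,3\}$, we have $\dim T_i>r$, $c(P)\ge r-1$ and $c^+(Q)\ge r$. Steps 1 and 2 remain valid, because $T_i\subset C$ is impossible by dimension. If $\rho<r$, then Steps 3 and 4 apply and give a contradiction. Hence $\rho=r$ for both partitions. In particular, the second factors of the terms are independent.

Now take $P=\{2,3\}$, and write $u_i=a_i\otimes b_i$ with $b_i\in\mathbb R^2$. As the $a_i$ are independent, $K_i$ is spanned by those $u_j$ for which $b_j\in\mathbb Rb_i$. Suppose that $\mathbb Rb_j=\mathbb Rb_i$ on an open subset of $\mathcal W$, for some $j\ne i$. Both $K_i$ and $K_j$ lie in $\mathbb R^r\otimes b_i$. By (9), some $\partial\in\Delta_j$ then moves the line $\mathbb Rb_j$ but not the line $\mathbb Rb_i$, which is absurd. After shrinking $\mathcal W$, we thus have $K_i=\mathbb Ru_i$ for all $i$, and Step 5 applies.

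*The case $r\ge c+2$.* Let $\rho=\min\{r,\dim E\}$, and let $\mathcal R\subset E\otimes\mathbb R^{m_1}$ be the manifold of matrices of rank $\rho$. For general $x$, the $w_i$ are independent, $C=\langle u_1,\dots,u_r\rangle$ has dimension $\rho$, and $C+T_i=E$ for all $i$. By (5), $\Phi$ is a submersion to $\mathcal R$ near such a point. Since
$$\dim\mathcal R=\rho(\dim E-\rho+m_1)<r(e+m_1)=\dim\mathcal M,$$
we have $\kappa=\infty$ on a dense subset of $\mathcal M$, and hence everywhere.

For $y$ close to $\Phi(x)$, a nearest matrix of rank at most $\rho$ is also close to $\Phi(x)$. It therefore lies in $\Phi(\mathcal M)$ and yields a global minimizer of $f_y$.

*The case $r=c+1$.* The formats not yet treated are those of Lemma 4. Take simply tangent $u_i$ and independent $w_i\in\mathbb R^{m_1}$. Put $x=(u_i\otimes w_i)_i$ and $z=\Phi(x)$. The manifold $\mathcal R$ of matrices of rank $r$ now has the same dimension as $\mathcal M$. By (5) and (11), the image of $\mathrm d_x\Phi$ is a hyperplane of $\mathrm T_z\mathcal R$ that does not contain $u''(0)\otimes w_1$.

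Write $u'(0)=\sum_{j\ge2}\nu_ju_j$, and consider the curve
$$x_1(\epsilon)=u(\epsilon)\otimes w_1,\qquad x_j(\epsilon)=u_j\otimes(w_j-\epsilon\nu_jw_1)\quad(j\ge2).$$
It has nonzero velocity, and
$$\Phi(x(\epsilon))=z+\tfrac12\epsilon^2\,u''(0)\otimes w_1+\mathcal O(\epsilon^3).$$
So in suitable local coordinates on $\mathcal M$ and $\mathcal R$, we have $\Phi(s,t)=(s,g(s,t))$ with $t\in\mathbb R$, $\mathrm d_0g=0$ and $g_{tt}(0)\ne0$. By the Morse lemma with parameters, we can arrange that $\Phi(s,t)=(s,t^2)$. Thus $\Phi$ maps a neighborhood $\mathcal U$ of $x$ onto a closed half $\mathcal H$ of a neighborhood of $z$ in $\mathcal R$.

Let $\pi$ be the projection of a tubular neighborhood onto $\mathcal R$. The inputs $y$ close to $z$ with $\pi(y)\notin\mathcal H$ form a nonempty open set $\Omega$. For $y\in\Omega$, the distance to $\mathcal H$ is attained, and all nearest points are close to $z$. A nearest point in the interior of $\mathcal H$ would equal $\pi(y)$, so all nearest points lie on the boundary of $\mathcal H$. Their preimages minimize $f_y$ on $\mathcal U$ and have $t=0$, so they have $\kappa=\infty$. This completes the proof of the second assertion.

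*Global minimizers.* In the two small formats, use the examples themselves in the preceding construction. Let $\tilde z\in\Phi(\mathcal M)$ be close to $z$. Its column space $\tilde C$ is close to $C$ and is spanned by five real rank-1 tensors.

By conservation of multiplicities, $\tilde C$ meets the complex Segre variety in one point near each of $u_2,\dots,u_5$, in at most two points near $u_1$, and nowhere else. The first four points are real, since conjugation fixes each of them. At least one of the points near $u_1$ must then be real too. These five real points form a basis of $\tilde C$ close to $u_1,\dots,u_5$, and they give a decomposition of $\tilde z$ in $\mathcal U$. Hence $\Phi(\mathcal M)$ coincides with $\mathcal H$ near $z$.

For $y\in\Omega$ sufficiently close to $z$, global minimizers therefore exist, and all of them map to the boundary of $\mathcal H$. If one of them had an injective derivative, then $\Phi(\mathcal M)$ would contain a neighborhood in $\mathcal R$ of such a boundary point. This is impossible. ∎

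Our argument does not reach beyond the range of flattenings. In particular, it leaves open whether Theorem 1 holds for large $m\times m\times m$ tensors and ranks between $m$ and the generic rank.
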